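# Sliding along a firing threshold adds a stretched exponential to the escape time of threshold-linear neuronal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In mean-field models of bursting, the interburst interval is an escape time, and the drift has a kink because the firing rate is $h^+=\max(h,0)$. We determine the effect of this kink at small noise. We consider networks in which each voltage receives an independent white noise of amplitude $\sigma$ and the synaptic variables are noiseless and contracting. We assume that, before a burst, the recurrent dynamics consists of a resting state and of saddles that lead to a burst, all hyperbolic and off the thresholds. We prove that the mean time to exit the basin of attraction and the mean time to escape both equal
$$\exp\big(V\sigma^{-2}+(\Theta+o(1))\,\sigma^{-2/3}\big).$$
The coefficient $\Theta\ge0$ is an integral of Airy eigenvalues over the times that an optimal path spends on a threshold. Optimal paths need not be unique or nondegenerate. When $\Theta>0$, no Eyring–Kramers law holds, even with a power of $\sigma$ as prefactor. We prove that $\Theta>0$ in an exactly solvable two-population network with strong enough inhibition, and in the facilitation-depression model with slow, weak depression and a small positive input.

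## Keywords

Escape from an attractor, threshold-linear networks, Eyring–Kramers law, Airy function, synaptic depression.

## AMS classification

60F10, 60H10, 60J60, 92B20

## 1 Introduction

A dynamical system driven by a noise of small amplitude $\sigma$ leaves a basin of attraction after a time of logarithmic order $V/\sigma^2$, where $V$ is a minimal action [1]. The Eyring–Kramers law states that the mean time is asymptotic to a constant times $e^{V/\sigma^2}$. It is proved for gradient drifts [2] and for the underdamped Langevin equation [3]. For irreversible drifts it was derived by a WKB expansion [4], and recently proved for smooth drifts with an orthogonal decomposition [5]. Bifurcating optimal paths and singular wells can replace the constant by powers of $\sigma$ or logarithms [6, 7].

Models of neuronal populations often use the rate $h^+$, which is Lipschitz but not differentiable. Zonca and Holcman [9, 10] described interburst intervals as escape times in such a model, with short-term synaptic plasticity [8]. They used a WKB approximation, and found numerically that returns across the separatrix make the escape time two to three times longer than the first exit time. Their work raises two questions. Does the classical description survive the kink? Can the threshold itself make intervals long?

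We show that the threshold can multiply both times by $\exp((\Theta+o(1))\sigma^{-2/3})$ with $\Theta>0$. The mechanism is the following. The firing of a population may hinder a future burst, through inhibition or by depleting vesicles. The cheapest route to a burst can then silence this population, and nothing is gained by pushing its voltage below zero. The optimal path therefore slides along the threshold. There the cost of a deviation is linear, instead of quadratic, so fluctuations have size $\sigma^{4/3}$ and renew on the time scale $\sigma^{2/3}$. Each renewal costs a fixed factor in probability.

Airy eigenvalues for Brownian motion in the potential $|z|$ go back to Kac [11]. They also govern Brownian motion near a curved barrier [12, 13]. The closest result to ours is Hsu's proof of Buslaev's formula for the heat kernel outside a convex body [14], where a geodesic running along the boundary produces a correction with the same exponent. Here there is no obstacle or reflection, the dynamics is irreversible, the noise may be degenerate and the time horizon is infinite. The sliding also differs from that of discontinuous drifts [15, 16], since our drift is continuous and it is the optimal fluctuation that sticks. For smooth drifts on a finite horizon, the corresponding vanishing viscosity error is only logarithmic in the exponent [17].

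The main difficulty is the lower bound on the exit time, because we assume nothing about the set of optimal paths or about how they meet the thresholds. Starting from Föllmer's entropy formula [18], we transform each escaping trajectory into an absolutely continuous path by a smoothing that looks into the future. We then flatten this path onto the thresholds and compute the action saved.

Section 2 presents the model and the main theorem. Section 3 contains the phase-space analysis and Section 4 two one-dimensional estimates. Sections 5 and 6 prove the upper and lower bounds. Section 7 treats the two applications.

## 2 Interburst durations in threshold-linear networks

### 2.1 Model and assumptions

The state $X=(h,y)$ consists of voltages $h\in\mathbb R^n$ and synaptic variables $y\in\mathbb R^m$, with $m\ge0$. It solves
$$dh=f(h,y)\,dt+\sigma\,dW,\qquad dy=g(h,y)\,dt,\qquad b:=(f,g)=b_0+\sum_{i=1}^n h_i^+\,b_i. \tag{1}$$
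Here $W$ is a standard Brownian motion, $b_0,\dots,b_n$ are $C^2$ vector fields, and $z^\pm=\max(\pm z,0)$. A burst starts when $h$ leaves a bounded open convex set $D$. The synaptic variables lie in a compact convex set $Y$. We put $\mathcal K=\overline D\times Y$ and make two assumptions.

**(H1)** There is an open cube centred at $0$ and containing $\overline D$ such that, while $h$ stays in it, $y$ cannot leave $Y$. For $h$ in this cube and $y\in Y$, the symmetric part of $\partial_yg$ is at most $-\gamma<0$.

**(H2)** The equilibria of $b$ in $\mathcal K$ are a sink $A$ and points $S_1,\dots,S_k$, $k\ge0$, which we call saddles. They are hyperbolic, lie in $D\times Y$ and have no zero voltage. From each saddle issues an orbit in $\mathcal K$ that reaches $\partial D\times Y$. Every forward or backward half-orbit contained in $\mathcal K$ converges to an equilibrium, and $\mathcal K$ contains no homoclinic or heteroclinic cycle.

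Let $\Omega$ be the set of points whose forward orbit stays in $D\times Y$ and converges to $A$. The exit and escape times are
$$\tau_{\rm exit}=\inf\{t:X_t\notin\Omega\}\ \le\ \tau_{\rm esc}=\inf\{t:h_t\notin D\}.$$

### 2.2 Optimal paths and the two-term law

A *path* is an absolutely continuous $\varphi=(h,y)$ with $y\in Y$ and $\dot y=g(\varphi)$. Its *control* is $u=\dot h-f(\varphi)$ and its *action* is $\frac12\int|u|^2$. Let $V$ be the infimum of the actions of paths of finite duration from $A$ to $\partial D\times Y$. Since $A$ is a sink, $V>0$.

An *escape path* is a path of finite action in $\mathcal K$, defined on $(-\infty,t_\varphi)$, that starts from $A$ at $-\infty$ and ends in one of two ways: $t_\varphi<\infty$ and $h(t_\varphi)\in\partial D$, or $t_\varphi=\infty$ and $\varphi$ tends to a saddle. It is *optimal* if its action is $V$. Its adjoint is $p=(u,p_y)$, where
$$\dot p_y=-(\partial_yb)^{\mathsf T}p,\qquad p_y(t_\varphi)=0. \tag{2}$$
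We set
$$\kappa_i=-p\cdot b_i,\qquad c_i=p\cdot\Big(\partial_{h_i}b_0+\sum_jh_j^+\,\partial_{h_i}b_j\Big). \tag{3}$$

**Lemma 1.** *Under (H1) and (H2), optimal paths exist. Along each of them, $p$ belongs to $H^1$, is Lipschitz and never vanishes. There are measurable $\theta_i(t)\in[0,1]$, equal to $\mathbf 1_{h_i>0}$ where $h_i\neq0$, such that almost everywhere*
$$\dot u_i=-c_i+\kappa_i\theta_i,\qquad\text{and}\qquad \kappa_i\ge0\ \text{ on }\{h_i=0\}. \tag{4}$$
*At each infinite end, $\varphi$ converges and $p$ tends to zero exponentially fast.*

The proof is in Section 3.3. Equations (2) and (4) say that $\dot p=-\mathsf M^{\mathsf T}p$, where $\mathsf M$ is the Jacobian of $b$ with the derivative of $h_i^+$ replaced by $\theta_i$. We define two slopes and a potential:
$$a_i^+=\kappa_i(1-\theta_i)\mathbf 1_{h_i=0},\qquad a_i^-=\kappa_i\theta_i\mathbf 1_{h_i=0},\qquad U_i(t,z)=a_i^+(t)z^++a_i^-(t)z^-. \tag{5}$$

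For $a^\pm\ge0$, let $\lambda(a^+,a^-)$ be the bottom of the spectrum of $-\frac12\partial_z^2+a^+z^++a^-z^-$ on $L^2(\mathbb R)$. It is homogeneous of degree $2/3$ and vanishes if $a^+a^-=0$. Otherwise, matching Airy functions at $z=0$ shows that it is the smallest positive root of
$$\sum_\pm (a^\pm)^{1/3}\,\frac{\mathrm{Ai}'}{\mathrm{Ai}}\Big(-2^{1/3}(a^\pm)^{-2/3}\lambda\Big)=0. \tag{6}$$
Finally, let
$$\Theta(\varphi)=\sum_{i=1}^n\int\lambda\big(a_i^+(t),a_i^-(t)\big)\,dt,\qquad \Theta=\inf_{\varphi\text{ optimal}}\Theta(\varphi). \tag{7}$$
These numbers are finite, because the slopes are bounded and have bounded support.

**Theorem 1.** *Assume (H1) and (H2), and start (1) at $A$. The infimum in (7) is attained. For $\tau_*=\tau_{\rm exit}$ and for $\tau_*=\tau_{\rm esc}$,*
$$\log\mathbb E\,\tau_*=\frac V{\sigma^2}+\frac{\Theta+o(1)}{\sigma^{2/3}}\qquad(\sigma\to0), \tag{8}$$
*and $\sigma^{2/3}(\log\tau_*-V/\sigma^2)\to\Theta$ in probability.*

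Only the values of $b$ near $\mathcal K$ matter. In the proof we compose $b$ with a smooth odd truncation of each voltage. Then $b$ is bounded and Lipschitz, it keeps the form (1), and (H1) holds for all $h$. We write
$$\ell=\sigma^{4/3},\qquad T=\lceil\log^2\sigma\rceil,\qquad [z]_R=\max(-R,\min(z,R)).$$
Thus $e^{-cT}$ is smaller than every power of $\sigma$, and an error $o(\ell)$ in an action does not affect (8).

## 3 Phase-space analysis

### 3.1 Comparing two trajectories

Let $X=(h,y)$ and $X'=(h',y')$ be continuous on $[t_0,t_1]$, with $y,y'\in Y$ solving the second equation of (1). By (H1),
$$|y-y'|(t)\le e^{-\gamma(t-t_0)}|y-y'|(t_0)+C\int_{t_0}^te^{-\gamma(t-s)}|h-h'|(s)\,ds. \tag{9}$$

This allows us to *glue* paths. If the starting point of a path of duration at least $1$ is moved by a distance $d$, we bring its voltage back linearly in one unit of time and leave it unchanged afterwards. By (9), the control changes by $O(d)$ in $L^2$. Gluing near $A$, and to the outgoing orbit near a saddle, shows that every path from $A$ to a saddle or to $\partial D\times Y$ has action at least $V$, even if its duration is infinite.

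Now let $u\in L^2$, and let $p=(u,p_y)$ solve the differential equation in (2) along $X$. Then
$$u\cdot\big(f(X')-f(X)\big)+\frac d{dt}\big(p_y\cdot(y'-y)\big)=p\cdot\big(b(X')-b(X)-\partial_yb(X)(y'-y)\big).$$
Expanding the smooth fields $b_i$, with $c_i$ and $\kappa_i$ evaluated along $X$, gives
$$\begin{aligned}\int u\cdot\big(f(X')-f(X)\big)={}&\sum_i\int\Big(c_i(h_i'-h_i)-\kappa_i\big((h_i')^+-h_i^+\big)\Big)\\&-\big[p_y\cdot(y'-y)\big]_{t_0}^{t_1}+O\Big(\int|p|\,|X'-X|^2\Big).\end{aligned} \tag{10}$$
If $p_y(t_1)=0$, then by (H1) the map $u\mapsto p_y$ has a kernel bounded by $Ce^{-\gamma(s-t)}\mathbf 1_{s>t}$. Hence $\|p_y\|_{H^1}\le C\|u\|_{L^2}$, whatever the length of the interval.

### 3.2 Itineraries between the equilibria

Fix $r$ small. The closed balls of radius $2r$ around the equilibria are then disjoint, avoid the thresholds and $\partial D\times Y$, and contain no invariant set except their centres. The points of $\mathcal K$ within $2r$ of $A$ belong to $\Omega$.

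An interval $[j,j+1]$, $j\in\mathbb Z$, is *calm* for a trajectory if the trajectory spends it in the open ball of radius $r$ around one equilibrium. Otherwise it is *active*. Consecutive calm intervals form a *run* near that equilibrium. The *itinerary* records the number of intervals, which of them are active, and the equilibrium of each run. The next lemma is a standard fact about flows without cycles (compare [19]).

**Lemma 2.** *There are $\varepsilon_0>0$ and $N_0$ with the following property. Suppose that, on each of a string of consecutive unit intervals, a continuous curve in $\mathcal K$ stays within $\varepsilon_0$ of the orbit of $b$ issued from its value at the left endpoint. Then at most $N_0$ of these intervals are active.*

*Proof.* Otherwise there are curves whose errors tend to zero and whose numbers of active intervals tend to infinity. List the active intervals in increasing order. By a diagonal extraction, each gap between successive ones is eventually constant or tends to infinity. The diverging gaps split the list into groups.

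If a group is infinite, the curves seen from its beginning have a subsequence converging to a forward orbit in $\mathcal K$ that lies outside the open balls at arbitrarily late times. This contradicts (H2).

If all groups are finite, there are infinitely many. Each group after the first yields a nonconstant orbit that joins the equilibrium of the preceding gap to that of the following gap. There are finitely many equilibria, so these orbits contain a cycle. This again contradicts (H2). ∎

The lemma has three consequences.

- Within a time $CT$, every orbit reaches $\partial D\times Y$ or makes a run of length $3T$. By hyperbolicity, it then spends a time at least $T+2$ within $Ce^{-cT}$ of an equilibrium.
- Paths in $\mathcal K$ of bounded action have a bounded number of active intervals. Indeed, each interval that violates the hypothesis of the lemma costs a fixed action.
- For (1), an interval violates the hypothesis only if $\sigma W$ oscillates on it by more than $c\varepsilon_0$. These events are independent and have probability at most $e^{-c'/\sigma^2}$. Hence there is $N$ such that, for any block of $T^2$ intervals and small $\sigma$,
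$$\mathbb P\big(\text{more than $N$ of them are active and begin before }\tau_{\rm esc}\big)\le e^{-(V+1)/\sigma^2}. \tag{11}$$

We shall also use the following *choice of origin*. Consider a sequence of trajectories with a bounded number of active intervals. Suppose that each begins with a run near $A$ of diverging length, and ends on $\partial D\times Y$ or with a run of diverging length near a saddle. Extract a subsequence along which the order of the runs and active intervals is fixed and each run has constant or diverging length. Place the time origin at the end of the last diverging run near $A$.

Then either the final times stay bounded, or the next diverging run is near a saddle. Any locally uniform limit with finite action is an escape path. Indeed, a path of finite action that stays in one of the balls on a half-line has an invariant limit set, and so converges to the centre.

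### 3.3 Proof of Lemma 1

Take a minimizing sequence, stop each path on $\partial D\times Y$, and extend it by $A$ in the past. With the above origin, the Arzelà–Ascoli theorem and weak lower semicontinuity give an escape path of action at most $V$. It is optimal by Section 3.1.

Let $\varphi$ be optimal. Replace $h_i$ by $h_i+\varepsilon\omega$, with $\omega\in C_c^1(-\infty,t_\varphi)$, and recompute $y$. The new action is at least $V$. By (9) and (10), its right derivative at $\varepsilon=0$ is
$$\int\Big(u_i\dot\omega-c_i\omega+\kappa_i\big(\mathbf 1_{h_i>0}\,\omega+\mathbf 1_{h_i=0}\,\omega^+\big)\Big)\ge0.$$
Using $\pm\omega$, we obtain $|\int u_i\dot\omega|\le C\int|p||\omega|$. Hence $p\in H^1$ and $|\dot p|\le C|p|$. So $p$ is bounded and Lipschitz, and it cannot vanish because $V>0$.

After an integration by parts, the inequality extends to all $\omega\in L^2$ and therefore holds pointwise. It says that $\dot u_i+c_i=\kappa_i\mathbf 1_{h_i>0}$ where $h_i\ne0$, and that $0\le\dot u_i+c_i\le\kappa_i$ where $h_i=0$. This is (4).

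Near an infinite end, $(\varphi,p)$ solves the $C^1$ system with Hamiltonian $\frac12|u|^2+p\cdot b$, and it converges to a hyperbolic rest point of this system. The convergence is therefore exponential. ∎

### 3.4 A long stay near an equilibrium is as good as reaching it

**Lemma 3.** *Let $r$ be small enough. Suppose that a path spends a time $T$ within $2r$ of $A$, and later reaches $\partial D\times Y$ or spends a time $T$ within $2r$ of a saddle. Then its action is at least $V-Ce^{-cT}$.*

*Proof.* We may assume that the action is at most $V$. It suffices to change the control by $O(e^{-cT})$ in $L^2$ so that the path starts at $A$ and ends on $\partial D\times Y$ or at a saddle.

During the stay near $A$, apply the same control to a path started at $A$. Their difference solves a linear equation whose matrix is within $O(r)$ of $Db(A)$. It is $O(e^{-cT})$ after a time $T-1$, and we glue there.

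Suppose next that the path $\varphi$ is within $2r$ of a saddle $S$ on $[0,T]$. Let $\mathsf J=Db(S)$, let $\Pi$ be its unstable spectral projection, and view controls as vectors $(u,0)$. A left eigenvector of $\mathsf J$ that annihilates all voltage directions is a left eigenvector of $\partial_yg$, so its eigenvalue is stable by (H1). By the Hautus controllability criterion [20], $v\mapsto\int_0^1e^{-\mathsf Jt}\Pi v\,dt$ maps the controls onto the unstable space.

Take $c>0$ smaller than the distance from the spectrum of $\mathsf J$ to the imaginary axis. To each $F$ with $|F(t)|\le e^{-c|t-T|}$ we can associate linearly a control $v$, supported in $[0,1]$, such that
$$\int_0^\infty e^{-\mathsf Jt}\Pi(F+v)\,dt=0,\qquad\|v\|_{L^2}\le Ce^{-cT}.$$
The solution of $\dot d=\mathsf Jd+F+v$, $d(0)=0$, then satisfies $|d(t)|\le Ce^{-c|t-T|}$.

After time $T$, replace $u$ by zero, and replace $\varphi$ by a linear interpolation to $S$ on $[T,T+1]$ followed by the constant $S$. The defect $F_0=b(\varphi)+u-\dot\varphi$ is $O(r)$ and is supported in $[T,T+1]$. We solve the preceding linear problem with
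$$F=F_0+b(\varphi+d)-b(\varphi)-\mathsf Jd.$$
This defines a contraction, with constant $O(r)$, on a ball of radius $O(r)$ for the norm $\sup e^{c|t-T|}|d(t)|$. At its fixed point, $\varphi+d$ is a path with control $u+v$ that converges to $S$. ∎

## 4 The cost of holding one voltage at threshold

Let $O$ be a compact interval, let $a^\pm\ge0$ be bounded and measurable on $O$, and put $U(t,z)=a^+(t)z^++a^-(t)z^-$. For constant slopes, let $\lambda^D_R$ and $\lambda_R^N$ be the first Dirichlet and Neumann eigenvalues of $-\frac12\partial_z^2+U$ on $(-R,R)$, and set
$$\lambda_R=\min(\lambda_R^N,\,Ra^+,\,Ra^-)\ge0.$$
The variational principle gives $\lambda_R^D\downarrow\lambda$. Also $\liminf_{R\to\infty}\lambda_R\ge\lambda$. This is trivial if $a^+a^-=0$. Otherwise the normalized Neumann ground states have bounded energy in a confining potential, so they are precompact in $L^2$, and the claim follows by lower semicontinuity.

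**Lemma 4.** *Let $R>1$.*

*(a) Let $\zeta$ be a Brownian motion with variance $\sigma^2$ per unit time on $O$. Uniformly over starting points in $[-\ell,\ell]$,*
$$\liminf_{\sigma\to0}\sigma^{2/3}\log\mathbb E\Big[e^{-\sigma^{-2}\int_OU(t,\zeta)dt};\ \sup_O|\zeta|<R\ell,\ |\zeta(\max O)|\le\sigma^2\Big]\ge-\int_O\lambda_R^D\,dt.$$

*(b) For any scalar processes $dh=v\,dt+\sigma\,dB$, with $B$ a Brownian motion and $v$ adapted and square integrable,*
$$\liminf_{\sigma\to0}\frac1\ell\,\mathbb E\int_O\Big(\tfrac12v^2\mathbf 1_{|h|<R\ell}+U(t,[h]_{R\ell})\Big)dt\ge\int_O\lambda_R\,dt.$$

*Proof.* In both statements, changing the slopes changes each side by at most $R$ times the $L^1$ norm of the change. We may therefore assume that the slopes are step functions.

(a) Measure $\zeta$ in units of $\ell$ and time in units of $\sigma^{2/3}$. On each step we obtain the Dirichlet Feynman–Kac kernel of $-\frac12\partial_z^2+U$. At large times $s$, its eigenfunction expansion bounds it below by $ce^{-s\lambda_R^D}$ on $[-1,1]^2$. We multiply these bounds. The final constraint costs only a power of $\sigma$.

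(b) On one step, let $\psi>0$ be the Neumann ground state. Put $q=-\psi'/\psi$ on $[-R,R]$ and $q=0$ outside. Then $q$ is Lipschitz, and for $z\neq\pm R$,
$$U([z]_R)+\tfrac12q'(z)-\tfrac12q(z)^2\ge\lambda_R.$$
A primitive $\phi$ of $q$ is bounded. Itô's formula for $\sigma^2\phi(h/\ell)$ gives
$$\mathbb E\int\Big(\sqrt\ell\,q(h/\ell)\,v+\tfrac\ell2\,q'(h/\ell)\Big)dt=O(\sigma^2).$$
We conclude with the inequality $\frac12v^2\mathbf 1_{|h|<R\ell}\ge-\sqrt\ell\,qv-\frac\ell2q^2$. ∎

## 5 Upper bound on the escape time

**Proposition 1.** *Let $\varphi$ be optimal and let $\varepsilon>0$. For small $\sigma$ and every starting point in $\mathcal K$,*
$$\mathbb P(\tau_{\rm esc}\le CT)\ge\exp\big(-V\sigma^{-2}-(\Theta(\varphi)+\varepsilon)\sigma^{-2/3}\big).$$

### 5.1 Moves of negligible cost

Let $\psi$ be a path of duration at most $CT$, with voltage $\bar h$ and control $u$. Put $\zeta=h-\bar h$ and $\Delta=f(X)-f(\psi)$. Let $\mathbb Q_0$ be the law under which $d\zeta=\sigma\,dB$, with $B$ a Brownian motion. Girsanov's formula gives
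$$-\sigma^2\log\frac{d\mathbb P}{d\mathbb Q_0}=\frac12\int|u|^2+\int u\cdot d\zeta-\int u\cdot\Delta+\frac12\int|\Delta|^2-\sigma\int\Delta\cdot dB. \tag{12}$$

Suppose that $X$ and $\psi$ start at the same point. By (9), the entropy of $\mathbb Q_0$ relative to $\mathbb P$ is
$$\frac1{2\sigma^2}\,\mathbb E_{\mathbb Q_0}\int|u-\Delta|^2\le\sigma^{-2}\int|u|^2+CT^2.$$
The entropy inequality then shows that, for any event $G$,
$$\mathbb Q_0(G)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(G)\ge\exp\Big(-C\sigma^{-2}\int|u|^2-CT^2\Big). \tag{13}$$
This applies to $G=\{\sup|X-\psi|\le\sigma T\}$. If $\psi$ ends on $\partial D\times Y$, it also applies to the event of escape, since $D$ lies on one side of a supporting hyperplane.

Each of the following moves therefore takes a time at most $CT$ and has probability at least $\exp(-CT^6)$.

1. From any point, escape or come within $2\sigma T$ of an equilibrium. Take for $\psi$ the orbit of the point.
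2. From within $\sigma T^3$ of a saddle, escape. Glue to the outgoing orbit, with action $O(\sigma^2T^6)$.
3. From within $\sqrt n\,\sigma^2$ of $\partial D\times Y$, escape. Move the voltage to $\partial D$ at unit speed.

### 5.2 Proof of Proposition 1

It remains to go from within $2\sigma T$ of $A$ to a starting point of move 2 or move 3. We use (12) with $\psi=\varphi$ on $[-T,\min(T,t_\varphi)]$.

Choose a fixed compact interval $O$ outside which $\varphi$ stays within $r$ of an equilibrium, with $\max O=t_\varphi$ if $t_\varphi<\infty$. Let $G$ be the event that, for every $i$,
$$\sup|\zeta_i|\le\sigma T^2,\qquad|\zeta_i(\min O)|\le\ell,\qquad\sup_O|\zeta_i|<R\ell,\qquad|\zeta_i(\max O)|\le\sigma^2.$$
On $G$ we have $|X-\varphi|\le C\sigma T^2$. Thus the process ends where required, and $\int|\Delta|^2=O(\sigma^2T^5)$.

We integrate $\int u\cdot d\zeta$ by parts and use (10) and (4). The boundary terms are $O(e^{-cT})$ at $\pm T$ and $O(\sigma^2)$ at $t_\varphi$. Uniformly on $G$,
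$$\int u\cdot d\zeta-\int u\cdot\Delta=\sum_i\int\kappa_i\Big((\bar h_i+\zeta_i)^+-\bar h_i^+-\theta_i\zeta_i\Big)dt+o(\ell).$$
The integrand equals $U_i(t,\zeta_i)$ where $\bar h_i=0$. Elsewhere it is $O(\ell)$ and vanishes outside $\{t\in O:0<|\bar h_i|<R\ell\}$, a set whose measure tends to zero.

By the exponential martingale inequality, the part of $G$ on which $|\sigma\int\Delta\cdot dB|>\sigma^{3/2}$ has $\mathbb Q_0$-probability at most $2e^{-c/(\sigma T^5)}$. Since $U_i\ge0$,
$$\mathbb P(G)\ge e^{-(V+o(\ell))/\sigma^2}\Big(\mathbb E_{\mathbb Q_0}\big[e^{-\sigma^{-2}\sum_i\int_OU_i(t,\zeta_i)dt};G\big]-2e^{-c/(\sigma T^5)}\Big).$$
Under $\mathbb Q_0$ the $\zeta_i$ are independent Brownian motions started within $3\sigma T$ of zero. The constraints before and after $O$ cost at most a factor $e^{-CT}$. We apply Lemma 4(a) to each coordinate and take $R$ large. ∎

## 6 Lower bound on the exit time

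Let $\tau$ be the smaller of $\tau_{\rm esc}$ and the first time at which a run of length $T$ near a saddle is completed. Let $\mathcal E$ be the event that the process begins with a run of length at least $T$ near $A$, that $\tau\le T^2$, and that at most $N$ active intervals begin before $\tau$. Let $q_\sigma$ be the supremum of $\mathbb P(\mathcal E)$ over starting points.

**Proposition 2.** *Let $a\in\mathbb R$, and suppose that $q_\sigma\ge\exp(-V\sigma^{-2}-(a+o(1))\sigma^{-2/3})$ along a sequence $\sigma\to0$. Then some optimal path satisfies $\Theta(\varphi)\le a$.*

The proof occupies Sections 6.1 to 6.4.

### 6.1 Conditioning on one optimal path

Choose starting points for which $\mathbb P(\mathcal E)\ge q_\sigma/2$. There are at most $T^C$ itineraries, and we restrict $\mathcal E$ to the most likely one. We choose the time origin as in Section 3.2, so that the process starts at a time $t_0\to-\infty$.

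We use Föllmer's formula [18] in the following form. If $\mathcal E'\in\mathcal F_\tau$ and $\mathbb Q=\mathbb P(\cdot\,|\,\mathcal E')$, there are an adapted process $u$, zero after $\tau$, and a $\mathbb Q$-Brownian motion $B$ such that
$$dh=v\,dt+\sigma\,dB,\qquad v=f(X)+u,\qquad\frac12\mathbb E_{\mathbb Q}\int|u|^2=-\sigma^2\log\mathbb P(\mathcal E'). \tag{14}$$

The right-hand side is bounded, so the conditional laws of $(X_{\cdot\wedge\tau},\tau)$ are tight in $C(\mathbb R)\times[0,\infty]$. Pick $(\varphi,t_\varphi)$ in the support of a limit law. Restrict the event further to neighbourhoods of this point that shrink so slowly that their conditional probability is at least $\sigma$.

From now until the end of Section 6.4, $\mathbb Q$, $u$ and $B$ refer to this last event, and $\mathbb E=\mathbb E_{\mathbb Q}$. The itinerary is deterministic. Uniformly over samples, $\tau\to t_\varphi$ and $X_{\cdot\wedge\tau}\to\varphi$ locally uniformly. Moreover,
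$$\frac12\mathbb E\int|u|^2\le V+a\ell+o(\ell). \tag{15}$$

Write $\bar h$ for the voltage of $\varphi$. Testing (14) against smooth functions shows that $\mathbb Eu$ converges weakly in $L^2(-\infty,t_\varphi)$ to $\bar u=\dot{\bar h}-f(\varphi)$. So $\varphi$ has action at most $V$. By Section 3.2 it is an escape path, hence an optimal one. Expanding the square and using (15) gives $\mathbb E\int|u-\bar u|^2\to0$. Here and below, controls and adjoints are extended by zero outside their intervals.

Let $\bar p,\bar c_i,\bar\kappa_i,\theta_i,U_i$ belong to $\varphi$. Let $p=(u,p_y)$ solve (2) pathwise along $X$, with $p_y(\tau)=0$, and define $c_i,\kappa_i$ by (3). The kernel of $u\mapsto p_y$ is exponentially bounded and converges pointwise. Hence
$$(p,c_i,\kappa_i)\to(\bar p,\bar c_i,\bar\kappa_i)\quad\text{in }L^2(\mathbb Q\otimes dt). \tag{16}$$

### 6.2 Smoothing and flattening the trajectories

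We fix parameters $\Lambda\ge1$, $R>\sqrt\Lambda$, $t_1<t_\varphi$ and a small $\nu>0$. The constants $C$ do not depend on them, while the terms $O(\cdot)$ and $o(\cdot)$ may.

**Smoothing.** Let $\delta(s)=\Lambda\sigma^{2/3}$ if $s$ is within distance $1$ of an active interval, and $\delta(s)=\sigma^{1/2}$ otherwise. For $t\le\tau$ put
$$\xi(t)=-\sigma\int_t^\tau\Big(1-\frac{s-t}{\delta(s)}\Big)^+dB_s,\qquad\eta(t)=\sigma\int_t^\tau\frac{\mathbf 1_{s-t<\delta(s)}}{\delta(s)}\,dB_s,$$
and set both to zero after $\tau$. By the stochastic Fubini theorem, $\tilde h=h-\xi$ is absolutely continuous, with
$$\dot{\tilde h}=v+\eta,\qquad\tilde h(\tau)=h(\tau).$$
Because they involve only future increments, $\xi(t)$ and $\eta(t)$ have zero conditional mean given $\mathcal F_t$. The Itô isometry and Burkholder's inequality give
$$\mathbb E\int|\eta|^2\le n\sigma^2\int_{t_0}^{t_0+T^2}\frac{ds}{\delta(s)}\le\frac{C\ell}\Lambda+o(\ell),\qquad\|\xi(t)\|_{L^4(\mathbb Q)}=O(\sigma^{5/4}), \tag{17}$$
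$$\mathbb E\big[\xi_i(t)^2\,\big|\,\mathcal F_t\big]\le\Lambda\ell^2\quad\text{on active intervals.} \tag{18}$$
The kernel defining $\xi$ has uniformly bounded variation in $s$. Thus $|\xi(t)|\le C\sigma\sup_s|B_s-B_{t_0}|$, and $\mathbb E\sup|\xi|^2\le C\sigma^2T^2$.

**Flattening.** The set $Z_i=\{t\le t_1:\bar h_i(t)=\dot{\bar h}_i(t)=0\}$ is compact. It contains all but countably many of the zeros of $\bar h_i$ before $t_1$. Put
$$\chi_i=\min\big(1,(2-\operatorname{dist}(\cdot,Z_i)/\nu)^+\big),\qquad O_i=\{\chi_i=1\}.$$
The set $O_i$ is a finite union of compact intervals. For small $\nu$ and $\sigma$, the support of $\chi_i$ lies before $\tau$ and within active intervals.

The function $\dot{\bar h}_i$ is Lipschitz, so it is at most $C\nu$ in size on this support, and $\ddot{\bar h}_i=0$ almost everywhere on $Z_i$. Therefore
$$\rho(\nu):=\sum_i\int\big(|\dot\chi_i\dot{\bar h}_i|+\chi_i|\ddot{\bar h}_i|\big)\le C\sum_i|\operatorname{supp}\chi_i\setminus Z_i|\longrightarrow0\quad(\nu\to0).$$

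Define
$$\zeta_i=\chi_i\,[\tilde h_i]_{2R\ell},\qquad\hat h=\tilde h-\zeta.$$
Let $\hat X$ be the path on $[t_0,\tau]$ with voltage $\hat h$ and with the same initial $y$ as $X$, and let $\hat u$ be its control. We have $\hat h(\tau)=h(\tau)$. By (9), $\|\hat X(t)-X(t)\|_{L^4(\mathbb Q)}=O(\sigma^{5/4})$, and $\sup|\hat X-X|\le r$ outside an event of probability $O(\sigma^2T^2)$.

Lemma 3 thus gives $\frac12\mathbb E\int|\hat u|^2\ge V-o(\ell)$. With (15), the action saved satisfies
$$\mathcal G:=\frac12\mathbb E\int\big(|u|^2-|\hat u|^2\big)\le a\ell+o(\ell). \tag{19}$$

### 6.3 Computing the action saved

Put $\Delta=f(X)-f(\hat X)$. Then $\hat u=u+\eta+\Delta-\dot\zeta$ and $u+\eta+\Delta=\dot{\tilde h}-f(\hat X)$. Hence
$$\tfrac12|u|^2-\tfrac12|\hat u|^2=\Big(-u\cdot\eta-\tfrac12|\eta+\Delta|^2\Big)+\Big(\dot{\tilde h}\cdot\dot\zeta-\tfrac12|\dot\zeta|^2\Big)-f(\hat X)\cdot\dot\zeta-u\cdot\Delta. \tag{20}$$
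We estimate $\mathbb E\int$ of these four terms.

**First term.** Since $u$ is adapted, $\mathbb E\,u\cdot\eta=0$. Also $\mathbb E\int|\Delta|^2=O(\sigma^{5/2}T^2)$. By (17), the contribution is at least $-C\ell/\Lambda-o(\ell)$.

**Second term.** Let $k_i=\mathbf 1_{|\tilde h_i|<2R\ell}\,\dot{\tilde h}_i^{\,2}$. From
$$\dot\zeta_i=\chi_i\mathbf 1_{|\tilde h_i|<2R\ell}\,\dot{\tilde h}_i+\dot\chi_i[\tilde h_i]_{2R\ell}$$
we obtain
$$\dot{\tilde h}_i\dot\zeta_i-\tfrac12\dot\zeta_i^2\ge\tfrac12\chi_ik_i-2R\ell\,|\dot\chi_i\dot{\tilde h}_i|-O(\ell^2).$$
On compact subsets of $(-\infty,t_\varphi)$, $\dot{\tilde h}\to\dot{\bar h}$ in $L^2(\mathbb Q\otimes dt)$. The contribution is therefore at least
$$\tfrac12\sum_i\mathbb E\int_{O_i}k_i-2R\ell\rho(\nu)-o(\ell).$$

**Third term.** Its integral equals $\int\zeta\cdot\frac d{dt}f(\hat X)$. Since $\dot{\bar h}_j=0$ almost everywhere on $\{\bar h_j=0\}$, we have $\dot\zeta\to0$ and then
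$$\mathbf 1_{\hat h_j>0}\,\dot{\hat h}_j\to\mathbf 1_{\bar h_j>0}\,\dot{\bar h}_j,$$
both locally in $L^2(\mathbb Q\otimes dt)$. Thus $\frac d{dt}f(\hat X)\to\frac d{dt}f(\varphi)=\ddot{\bar h}-\dot{\bar u}$ in the same sense. As $|\zeta_i|\le2R\ell\chi_i$, equation (4) shows that the contribution is at least
$$\sum_i\mathbb E\int(\bar c_i-\bar\kappa_i\theta_i)\zeta_i-2R\ell\rho(\nu)-o(\ell).$$

**Fourth term.** We apply (10) with $X'=\hat X$. The boundary terms vanish and the remainder has expectation $O(\sigma^{5/2}T)$. The contribution is
$$\sum_i\mathbb E\int\Big(-c_i(\xi_i+\zeta_i)+\kappa_i(h_i^+-\hat h_i^+)\Big)+o(\ell). \tag{21}$$

On calm intervals, $\zeta=0$ and $|h_i|\ge r$. The integrand there is
$$u\cdot\Gamma_1\xi+p_y\cdot\Gamma_2\xi+O(|p||\xi|^2),$$
where $\Gamma_1,\Gamma_2$ are bounded adapted matrices, which we set to zero on active intervals. The first part has mean zero and the last contributes $o(\ell)$.

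The process $p_y$ is not adapted, so we integrate the middle part by parts. By stochastic Fubini, $\Xi(t)=\int_{t_0}^t\Gamma_2\xi$ is an Itô integral whose integrand is bounded by $C\sigma\max\delta=O(\sigma^{3/2})$. Since $\Xi(t_0)=0$ and $p_y(\tau)=0$,
$$\Big|\mathbb E\int p_y\cdot\Gamma_2\xi\Big|=\Big|\mathbb E\int\dot p_y\cdot\Xi\Big|=O(\sigma^{3/2}T^2)=o(\ell).$$

On active intervals, $\xi+\zeta$ has norm $O(\ell)$ in $L^2(\mathbb Q\otimes dt)$. By (16), we may replace $c_i,\kappa_i$ by $\bar c_i,\bar\kappa_i$ in (21), with error $o(\ell)$.

**Sum of the third and fourth terms.** The terms $\bar c_i\zeta_i$ cancel. Using $\mathbb E\xi=0$, the main parts add up to
$$\sum_i\mathbb E\int_{\rm active}\bar\kappa_i\Big(h_i^+-\hat h_i^+-\theta_i(h_i-\hat h_i)\Big)dt.$$

At a fixed time $t<t_\varphi$ with $\bar h_i(t)\ne0$, the bracket vanishes unless $|\xi_i+\zeta_i|\ge|\bar h_i(t)|/2$, so its expectation is $o(\ell)$. This expectation is also uniformly $O(\ell)$, and $\bar\kappa_i$ is integrable. By dominated convergence, these times contribute $o(\ell)$.

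Where $\bar h_i=0$, the integrand is $U_i(t,h_i)-U_i(t,\hat h_i)$. It is at least $-C|\xi_i|$, because $\hat h_i$ lies between $0$ and $\tilde h_i$. We use this bound after $t_1$, and write $\mu(t_1)=\sum_i|\{t\in(t_1,t_\varphi):\bar h_i(t)=0\}|$. Altogether,
$$\begin{aligned}\mathcal G\ge{}&\sum_i\mathbb E\Big[\int_{O_i}\tfrac12k_i+\int_{Z_i}\big(U_i(t,h_i)-U_i(t,\hat h_i)\big)\Big]\\&-C\ell\Big(\frac1\Lambda+\sqrt\Lambda\,\mu(t_1)+R\rho(\nu)\Big)-o(\ell).\end{aligned} \tag{22}$$

### 6.4 Reduction to one dimension

On $Z_i$ we have
$$\hat h_i^\pm=(\pm\tilde h_i-2R\ell)^+\le(\pm h_i-R\ell)^++(|\xi_i|-R\ell)^+.$$
With (18), this gives
$$\mathbb E\big[U_i(t,h_i)-U_i(t,\hat h_i)\big]\ge\mathbb E\,U_i(t,[h_i]_{R\ell})-C\Lambda\ell/R.$$

For $0<\varepsilon<1$ we have $(v_i+\eta_i)^2\ge(1-\varepsilon)v_i^2-\eta_i^2/\varepsilon$. On $O_i$, (18) also gives $\mathbb Q(|\xi_i|\ge R\ell\,|\,\mathcal F_t)\le\Lambda/R^2$. Hence
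$$\mathbb Ek_i\ge(1-\varepsilon)\Big(1-\frac\Lambda{R^2}\Big)\mathbb E\big[v_i^2\mathbf 1_{|h_i|<R\ell}\big]-\frac{\mathbb E\eta_i^2}\varepsilon.$$

We insert both bounds in (22), and apply Lemma 4(b) on each component of $O_i$ with the slopes $a_i^\pm\mathbf 1_{Z_i}$. By (19),
$$a\ge(1-\varepsilon)\Big(1-\frac\Lambda{R^2}\Big)\sum_i\int_{Z_i}\lambda_R(a_i^+,a_i^-)\,dt-C\Big(\frac1{\varepsilon\Lambda}+\sqrt\Lambda\,\mu(t_1)+\frac\Lambda R+R\rho(\nu)\Big).$$
Now let $\nu\to0$, $R\to\infty$ (using Fatou's lemma), $t_1\to t_\varphi$, $\Lambda\to\infty$ and $\varepsilon\to0$, in this order. We obtain $a\ge\Theta(\varphi)$, which proves Proposition 2. ∎

### 6.5 Exit versus escape: proof of Theorem 1

Proposition 1 and the Markov property give
$$\log\mathbb E\tau_{\rm esc}\le V\sigma^{-2}+(\Theta+o(1))\sigma^{-2/3}. \tag{23}$$

Let $\mathcal R$ be the event that $X$ stays within $r$ of $A$ until time $T^2$. Its probability tends to $1$. On $\mathcal R\cap\{\tau\le t\}$, consider the $T^2$ unit intervals that precede $\lceil\tau\rceil$. Either more than $N$ of them are active, or they contain a run longer than $T$. By the definition of $\tau$, such a run is near $A$, and $\mathcal E$ occurs from its beginning. A union bound and (11) give
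$$\mathbb P(\mathcal R,\ \tau\le t)\le(t+1)\big(q_\sigma+e^{-(V+1)/\sigma^2}\big).$$

The orbit of a point of $\mathcal K\setminus\Omega$ cannot enter the ball around $A$ before it reaches $\partial D\times Y$. By Section 3.2, within a time $CT$ it reaches $\partial D\times Y$ or spends a time $T+2$ within $r/2$ of a saddle. By (13) and the strong Markov property, $\tau\le\tau_{\rm exit}+CT$ with conditional probability at least $e^{-CT^2}$. Therefore
$$\mathbb P(\tau_{\rm exit}\le t)\le o(1)+e^{CT^2}(t+CT)\big(q_\sigma+e^{-(V+1)/\sigma^2}\big). \tag{24}$$

Put $a_*=\liminf\sigma^{2/3}(-\log q_\sigma-V/\sigma^2)$. Proposition 2 gives $a_*\ge\Theta$. By (24), for every $a<a_*$, we have $\tau_{\rm exit}\ge\exp(V\sigma^{-2}+a\sigma^{-2/3})$ with probability tending to $1$.

Comparison with (23) gives $a_*=\Theta$ and proves (8) for both times. Markov's inequality completes the convergence in probability. Proposition 2 with $a=\Theta$ shows that the infimum in (7) is attained. ∎

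## 7 Applications and concluding remarks

### 7.1 Bursts released by disinhibition: an exactly solvable network

Consider an excitatory population inhibited by a tonically active one:
$$dh_1=(-h_1+2h_1^+-wh_2^+)\,dt+\sigma\,dW_1,\qquad dh_2=(1-h_2)\,dt+\sigma\,dW_2. \tag{25}$$
The equilibria are $A=(-w,1)$ and $S=(w,1)$.

**Theorem 2.** *Let $w>0$ and $D=(-H,H)^2$, with $H$ large enough. Then Theorem 1 applies to (25). For $w\le2$, we have $V=8w^2/(4+3w^2)$ and $\Theta=0$. For $w>2$,*
$$V=2+\log\frac w2,\qquad\Theta=2\int_2^w\lambda(s-1,1)\,\frac{ds}s>0.$$

*Proof.* The system is cooperative in $(h_1,-h_2)$. For a planar cooperative system, the velocity solves a linear cooperative equation, so bounded half-orbits are eventually monotone and converge [21]. This argument needs only a drift of the form (1). Bounded complete orbits lie on $h_2=1$, so there is no cycle, and (H2) holds.

Paths in the line $h_2=1$ give $V\le2w^2$. Along an optimal path, $|h_2|$ and $-h_1$ are therefore bounded above independently of $H$. For large $H$, an optimal path ending on $\partial D$ would thus pass earlier through a point whose free orbit escapes. Its control would vanish afterwards, contrary to Lemma 1. So optimal paths end at $S$.

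Put $d=1-h_2$. We have $\kappa_2=wu_1$, and (4) gives
$$\dot u_1=(1-2\theta_1)u_1,\qquad\ddot d=d-w\theta_2u_1,\qquad\text{so that}\quad d=\tfrac w2\,e^{-|\cdot|}*(\theta_2u_1).$$
The sign of $u_1$ is constant. If $u_1\le0$, then $h_2\ge1$ and $\dot h_1\le|h_1|-w$, and $S$ cannot be reached. Thus $u_1>0$, and the convolution formula gives $|\dot d|\le d$.

The Hamiltonian $\frac12|u|^2+u\cdot f=\frac12(|\dot h|^2-|f|^2)$ is constant by (4), hence zero. It follows that
$$u_1(2\dot h_1-u_1)=\dot h_1^2-f_1^2=d^2-\dot d^2\ge0.$$
So $h_1$ is strictly increasing. Placing its zero at $t=0$, we obtain $u_1=Pe^{-|t|}$ with $P>0$.

Given $P$, the equation for $d$ characterizes the unique minimizer in $H^1(\mathbb R)$ of the strictly convex functional
$$\int\Big(\tfrac12\dot d^2+\tfrac12d^2+wPe^{-|t|}(1-d)^+\Big)dt.$$
Comparing the minimizers for two values of $P$ shows that $\int e^{-|t|}(1-d)^+$ is nonincreasing in $P$. Integrating $\frac d{dt}(u_1h_1)=u_1(u_1-wh_2^+)$ over $\mathbb R$ gives
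$$P=w\int e^{-|t|}(1-d)^+dt.$$
There is therefore at most one solution $(P,d)$, and we exhibit it.

For $w\le2$, it is $P=8w/(4+3w^2)$ and $d=\frac{wP}2(1+|t|)e^{-|t|}$. Then $h_2$ vanishes at most once.

For $w>2$, put $t_*=\log(w/2)$. The solution is
$$P=1,\qquad d=(1+s)e^{-s},\qquad s=(|t|-t_*)^+.$$
Then $h_2=0$ on $[-t_*,t_*]$, where $a_2^-=1$ and $a_2^+=we^{-|t|}-1$.

The stated formulas follow from (7) and from $V=\frac12P^2+\frac12\int(\dot d^2+d^2)$. ∎

### 7.2 Silence before the burst in the facilitation-depression model

We take the model of [9], measure time in units of the voltage time constant, and add a constant input $I$:
$$\begin{aligned}dh&=(-h+I+Jxyh^+)\,dt+\sigma\,dW,\\ \dot x&=\frac{x_0-x}{t_f}+K(1-x)h^+,\qquad\dot y=\frac{1-y}{t_r}-Lxyh^+.\end{aligned} \tag{26}$$
All parameters are positive, and the synaptic variables are now $(x,y)$. Let $z_1=2.338\ldots$ be the modulus of the first zero of $\mathrm{Ai}$.

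**Theorem 3.** *Assume that $Jx_0<1<J$ and that depression is the slowest process: $1/t_r<\min(1/t_f,\,1-Jx_0)$. Let $D=(-H,H)$, with*
$$H>h_S:=\frac{1-Jx_0}{Kt_f(J-1)}.$$
*There is $L_0>0$ such that, for each $0<L<L_0$, Theorem 1 applies to (26) for all small $I>0$, and*
$$\Theta\sim2^{-1/3}z_1\,t_r\,I^{2/3}\log(1/I)\qquad(I\to0).$$
*In particular, $\Theta>0$ for all small $I>0$.*

*Proof.* **Step 1: the hypotheses.** Take $Y=[x_0,1]\times[1-2Lt_rH,1]$. Then (H1) holds on $(-2H,2H)$ for small $L$.

For $L=I=0$ we have $y=1$, and $(h,x)$ solves a planar cooperative system. Its bounded half-orbits converge to the sink $(0,x_0)$ or to the hyperbolic saddle $(h_S,1/J)$. Both unstable branches of the saddle are monotone. One tends to the sink and the other crosses $h=H$. So there is no cycle, and the proof of Lemma 2 applies to this planar system. For small $(L,I)$, the projections of the orbits of (26) satisfy the hypothesis of that lemma.

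Near the sink, for any $\theta\in[0,1]$, the matrix $\mathsf M$ is close to a lower triangular matrix with diagonal entries $-(1-Jx_0\theta)$, $-1/t_f$, $-1/t_r$. Hence, for any $\beta<1/t_r$, the flow contracts at rate $\beta$ in a small enough neighbourhood, in a suitably weighted norm. This neighbourhood contains the equilibrium $A$, whose voltage is $I/(1-Jx_0)+O(I^2)>0$.

The saddle and its outgoing branch persist. By Lemma 2, each half-orbit in $\mathcal K$ ends in one of the two balls, and so converges. A cycle would produce curves with arbitrarily many active intervals. This proves (H2).

**Step 2: bounds on optimal paths.** Since $\dot h\ge-h+I+u$, we have $V\le(H-I)^2$. Reaching $-H$ costs more than $H^2$, because $\frac12u^2\ge2\dot h(h-I)$ where $h<0$. Thus optimal paths end at a positive voltage. Where $h<0$, (4) gives $\ddot h=h-I<0$, which excludes a negative minimum. So $h\ge0$.

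Consider any sequence $(L,I)\to(0,0)$ and corresponding optimal paths, with the time origin of Section 3.2. The adjoints $p=(u,p_x,p_y)$ are bounded in $H^1$, and the time spent on $\{h=0\}$ after the origin is bounded. Fix $\beta\in(1/(2t_r),1/t_r)$. Contraction and (26) give, for $t\le0$,
$$|p|\le Ce^{\beta t},\qquad h+|x-x_0|+|y-1|\le C(I+e^{\beta t}). \tag{27}$$

Put $t_I=t_r\log(1/I)$. On $[-t_I,0]$ we have $h|p|\le Ce^{2\beta t}$. The adjoint equations read
$$\dot p_x=\frac{p_x}{t_f}+O(h|p|),\qquad\dot p_y=\frac{p_y}{t_r}+xh(Lp_y-Ju).$$
On this interval they yield, for some $\beta'>1/t_r$,
$$|p_x|\le Ce^{\beta't},\qquad\Big|\frac d{dt}\big(e^{-t/t_r}p_y\big)\Big|\le Ce^{(2\beta-1/t_r)t}. \tag{28}$$

**Step 3: vesicles help the burst.** Pass to a limit along a subsequence. We obtain an escape path of the planar system, along which $(u,p_x)$ solves a linear equation that is cooperative in reversed time.

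If this path ends at $h=H$, then $p_x$ vanishes at the final time. If it ends at the saddle, then $(u,p_x)$ decays, so it is zero or asymptotic in direction to the unstable left eigenvector, whose entries are positive. In both cases $u$ has a constant sign. Since $u\le0$ would force $h\le0$, we have $u\ge0$. Moreover $hu\not\equiv0$, because $\dot h=u$ where $h=0$.

In the limit, the quantity
$$e^{-t/t_r}p_y(t)=\int_t^{t_\varphi}e^{-s/t_r}Jxhu\,ds$$
is therefore bounded below by a positive constant for all sufficiently negative $t$. Combined with (28), this gives along the subsequence
$$p_y(t)\ge ce^{t/t_r}\quad\text{on }[-t_I,-C]. \tag{29}$$

The sequence was arbitrary. Hence there is $L_0$ such that, for $0<L,I<L_0$, every optimal path satisfies (27)–(29) and spends a bounded time on $\{h=0\}$ after a suitable origin, with uniform constants. For small $I$, (27) places the path in an arbitrarily small ball at early times. So (27) holds in fact for every $\beta<1/t_r$, with $C$ depending on $\beta$.

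**Step 4: the sliding interval.** Fix $L$, and let the constants depend on it. Put
$$\alpha=1-Jxy,\qquad F=Lxy\,p_y-K(1-x)p_x.$$
By (28) and (29), $F\ge ce^{t/t_r}$ on $[-t_I,-C]$. Where $h>0$ we have $\dot h=-\alpha h+I+u$ and $\dot u=\alpha u+F$. Thus, on the part of $[-t_I+C,-C]$ where $h>0$,
$$\ddot h=(\alpha^2-\dot\alpha)h+F-\alpha I\ge\alpha_0^2h+c'e^{t/t_r}, \tag{30}$$
for some $\alpha_0>1/t_r$. The maximum principle and (27) give, on this interval,
$$h(t)\le Ce^{\alpha_0t}+Ce^{-\beta t_I}e^{-\alpha_0(t+t_I)}. \tag{31}$$

Fix $\varepsilon\in(0,1/2)$ and take $\beta=(1-\varepsilon)/t_r$. If $h(t)>0$, then by (30) $h$ is convex and nondecreasing in one of the two time directions from $t$. Hence $h(t+1)$ or $h(t-1)$ is at least $c''e^{t/t_r}$. For $C'$ large and $I$ small, this contradicts (31) whenever $t\in[-(1-\varepsilon)t_I,-C']$. So $h=0$ on this whole interval.

Almost everywhere on $\{h=0\}$ we have $u=-I$ and $\dot u=0$. Equations (3)–(5) then give
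$$a^-=I,\qquad a^+=F-\alpha I.$$
Thus $a^+/I\to\infty$ uniformly on $[-(1-\varepsilon)t_I,-C']$. As $a\to\infty$, $\lambda(a,1)$ increases to the Dirichlet eigenvalue $2^{-1/3}z_1$ of the half-line. By homogeneity,
$$\Theta(\varphi)\ge(1-\varepsilon-o(1))\,2^{-1/3}z_1I^{2/3}t_I.$$

Conversely, $\lambda(a^+,I)\le2^{-1/3}z_1I^{2/3}$ always holds. Sliding at a time $t\le0$ requires $I=|u|\le Ce^{\beta t}$. So the total sliding time is at most $t_I/(1-\varepsilon)+C$. Both bounds are uniform over optimal paths, and $\varepsilon$ is arbitrary. ∎

The values of $J$, $x_0$, $t_f$ and $t_r$ tabulated in [9] satisfy the inequalities of Theorem 3. The constant $L_0$ is not explicit, so we make no claim about the tabulated value of $L$.

### 7.3 Concluding remarks

Under (H1) and (H2), returns across the separatrix multiply the mean time by at most $\exp(o(\sigma^{-2/3}))$. When $\Theta>0$, the threshold therefore has a larger effect than these returns at small noise, and it excludes every law of the form $C\sigma^ke^{V/\sigma^2}$.

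The theorem does not identify the terms smaller than $\sigma^{-2/3}$. It also leaves aside correlated or filtered noise, and equilibria lying exactly on a threshold, such as the resting state of (26) for $I=0$.

Since the infimum in (7) is attained, $\Theta>0$ holds exactly when every optimal path has a population $i$ that meets three conditions during a set of times of positive measure:

1. Its voltage is at threshold: $h_i=0$.
2. Its firing would hinder the burst: $\kappa_i>0$.
3. Leaving the threshold is costly in both directions: $0<\theta_i<1$.
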